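\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}
\title{Learning Influence-Receptivity Structure from Unlabeled Cascades at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the influence-receptivity model of Yu, Gupta and Kolar, information spreads over a network at rates that depend on its topic distribution. Existing guarantees need either the topics of each cascade or a noisy copy of its whole adjacency matrix. We show that infection times alone are enough. Sources and topics follow an unknown nonparametric joint law, and cascades have bounded expected size, so the topics of an individual cascade cannot be recovered. For exponential transmission and a fixed number of topics, under rank and reachability conditions, a polynomial-time algorithm estimates every influence and receptivity value with error $O(\sqrt{p\log p/n})$ from $n$ cascades on $p$ nodes. It needs no orthogonality, anchor nodes or warm start. A matching lower bound holds even for estimators that are told all topics and who infected whom. The method rests on an exact identity that lets the first waiting times of a cascade stand in for its missing label. For uniformly random sources and sufficiently varied influence vectors, a second algorithm uses three infections per cascade, depends polynomially on the number of topics, and allows an unknown transmission function.
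\end{abstract}

\section{Introduction}

Recovering a hidden network from the cascades that pass through it is a basic problem in network analysis \cite{netrate,trace}. One network is rarely adequate for all cascades: an economist may be widely followed on interest rates and ignored on football. Yu, Gupta and Kolar \cite{source,jmlr} describe this by giving each node an \emph{influence} vector and a \emph{receptivity} vector over $K$ topics. Each cascade has its own topic distribution, and hence its own network.

Their theory covers two situations. In \cite{jmlr} the data are infection times and the topics are known. In \cite{source} the topics may be unknown, but a noisy adjacency matrix is observed for every event, and the factors must then be nearly orthogonal. A typical data set offers neither kind of help. It is a log of who adopted which item and when, and most items reach only a few people. Estimating the topics of each item and then fitting the network is unreliable, because every new cascade brings new parameters and little information about them.

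We show that the structure can be learned from such a log, and that for fixed $K$ the missing labels cost only a constant factor. Theorem~\ref{thm:main} gives entrywise error $O(\sqrt{p\log p/n})$ in polynomial time. The topic distribution may depend on the source, and may even be determined by it. Theorem~\ref{thm:lower} shows that revealing all topics and all transmission trees does not improve this rate. Theorem~\ref{thm:poly} treats many topics and unknown transmission functions when the source is random.

The idea is as follows. When a node is infected, the total infection rate rises by nearly the inner product of its influence vector with the topic distribution. So $K$ successive increments determine the topics. One cascade does not reveal these increments, but integration by parts in the waiting times gives unbiased substitutes for them and their products, up to a common weight. This is all that least squares requires. The substitutes depend on the parameters being estimated. We arrange that errors in these parameters act, to first order, as a single change of basis in topic space, which the rank-one structure of the topics then removes.

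\paragraph{Notation}
We write $\odot$ and $\otimes$ for entrywise and Kronecker products, $\one$ for the all-ones vector, $e_k$ for coordinate vectors, and $\|\cdot\|$ for the Euclidean or spectral norm. The operator $\vect$ stacks rows. For a set $S$ of nodes, $u_S=\sum_{j\in S}u_j$, and similarly for other node vectors. Throughout, $K\ge2$, $\delta\in(0,1/2)$ and $L=\log(p/\delta)$. Unless stated otherwise, constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and the number $\kappa\ge2$ of Section~\ref{sec:theory}. The algorithms are given $K$ and $\kappa$.

\section{Model}

The influence and receptivity matrices $B_1,B_2\in\R^{p\times K}$ are nonnegative, with rows $u_j$ and $v_j$. To generate a cascade, draw a source node $s$ and a probability vector $m\in\R^K$ from an unknown joint law $\Pi$, and put
\[
X^*=p^{-1}B_1\diag(m)B_2^\top,\qquad y=m\odot u_s .
\]
Node $s$ is infected at time $0$. Each infected node $j$ independently infects each uninfected node $\ell$ at rate $X^*_{j\ell}$, and infected nodes stay infected. We observe which nodes are infected during $[0,1]$, and when, in $n$ independent cascades. We observe neither $m$ nor who infected whom. This is the exponential model of \cite{jmlr}, scaled so that bounded entries give cascades of bounded expected size.

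A column of $B_1$ can be rescaled against the same column of $B_2$, so we normalize $p^{-1}\sum_\ell v_\ell=\one$. Topics can also be relabeled, so the loss is
\[
d(\hat B,B)=\min_{\text{permutations }\varpi}\ \max_{j,k}\ \max\big\{|\hat u_{j\varpi(k)}-u_{jk}|,\ |\hat v_{j\varpi(k)}-v_{jk}|\big\}.
\]

Let $x_0=s,x_1,\dots$ be the nodes in order of infection and $S_q=\{x_0,\dots,x_q\}$. Let $\tau_q$ be the time between the infections of $x_q$ and $x_{q+1}$. In state $S_q$, a node $\ell\notin S_q$ is infected at rate $m^\top(u_{S_q}\odot v_\ell)/p$. The total rate is $\lambda_q=m^\top\big(u_{S_q}\odot(\one-v_{S_q}/p)\big)$, and therefore
\begin{equation}\label{eq:inc}
\lambda_q-\lambda_{q-1}=m^\top(u_{x_q}-\chi_q),\qquad
\chi_q=p^{-1}\big(u_{x_q}\odot v_{S_q}+u_{S_{q-1}}\odot v_{x_q}\big).
\end{equation}

\paragraph{Related Works}
The closest results are those of \cite{source,jmlr}. Besides requiring adjacency matrices and near-orthogonality, the unknown-topic bound of \cite{source} contains an average of squared errors, one per observation, that does not tend to zero with $n$. Du et al.\ \cite{du} obtain topics from text, and Barbieri et al.\ \cite{barbieri} fit a related node-topic model by EM. Xia et al.\ \cite{xia} maximize the likelihood jointly over general layers and cascade weights. They find experimentally that the decomposition fails when most cascades are small.

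Guarantees for unlabeled cascades exist in other models. Hoffmann et al.\ \cite{hoffmann} learn a mixture of two graphs in discrete time when the infector of each node is observed. Yuan et al.\ \cite{yuan} use infection times in a two-layer model where each node chooses its layer independently, so no latent variable is shared within a cascade. Methods for finite mixtures of Markov chains \cite{gkv,spaeh} have costs polynomial in the number of states, which here is $2^p$. We know of no earlier consistency result for cascades with latent mixed topics observed through infection times.

The obstacle is the incidental parameter problem \cite{neyman}. Lemma~\ref{lem:identity} applies the integration by parts identity for exponential families \cite{hudson}, in the spirit of corrected scores \cite{nakamura} and functional differencing \cite{bonhomme}. Joint diagonalization is a standard tool for tensors \cite{leurgans}, and the value of the beginning of a cascade was stressed in \cite{trace}. Section~\ref{sec:poly} meets a moment of PARAFAC2 form \cite{harshman} and finds its basis from a Lie algebra of symmetries, an idea used for polynomials in \cite{kayal}.

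\section{Estimation}\label{sec:est}

For $r\in\{K,K+1\}$, call $(x_0,\dots,x_{r+1})$ a \emph{record} of the cascade. Thus a cascade has at most two records. Let $\partial_q=\partial/\partial\tau_q$ and $\varphi(t)=[t(1-(K+2)t)]_+^3$, and define
\[
\Phi_r=\prod_{q=0}^r\varphi(\tau_q),\qquad
\omega=\prod_{q=0}^r\Big(m^\top(u_{S_q}\odot v_{x_{q+1}})\int_0^\infty\varphi(t)e^{-\lambda_qt}\,dt\Big).
\]
The function $\Phi_r$ and its derivatives vanish unless $x_{r+1}$ is infected by time $1$, so they are observable.

\begin{lemma}\label{lem:identity}
For distinct nodes $\sigma=(s,x_1,\dots,x_{r+1})$ and any polynomial $Q$ of degree at most two,
\[
\E\big[\ind{\text{the cascade begins with }\sigma}\,Q(\partial_0,\dots,\partial_r)\Phi_r\mid s,m\big]
=p^{-(r+1)}\,\omega\,Q(\lambda_0,\dots,\lambda_r).
\]
\end{lemma}

Put $D_q=\partial_q-\partial_{q-1}$, and let $W$ have rows $u_{x_k}-\chi_k$, $k=1,\dots,K$. By \eqref{eq:inc}, the operator $W^{-1}(D_1,\dots,D_K)^\top$ acts in expectation as multiplication by $m$. Since $W$ is unknown, we use
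\[
\cM=\hat W^{-1}(D_1,\dots,D_K)^\top .
\]
In an \emph{initial round}, $\hat W=I$ and $\hat\chi_q=0$. In a \emph{refinement round}, $\hat W$ and $\hat\chi_q$ are obtained by inserting the current estimate of $B$ into $W$ and $\chi_q$.

A \emph{frame} is a list $G_1,\dots,G_K$ of disjoint nonempty node sets. A record \emph{fits} it if $x_k\in G_k$ for $k=1,\dots,K$. A node $x$ is \emph{free} unless some $G_k$ equals $\{x\}$. Put $\gamma=\prod_k(|G_k|/p)$. For a batch of $n'$ cascades and a differential operator $Q$ whose coefficients depend on the record, write
\[
[Q]=\frac1{n'\gamma}\sum_{\text{records in the batch that fit}}Q\,\Phi_r .
\]
Finally, let $\zeta_x=p\,\ind{r=K+1,\ x_{K+1}=x}$ and $\xi_x=p\,\ind{x_{r+1}=x}$.

\paragraph{One round.} A round uses a frame and two batches of size $n'$.
\begin{enumerate}
\item On the first batch, compute for every free $x$
\[
\hat\Gamma_x=[\zeta_x\cM\cM^\top],\qquad
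\tilde u_x=\hat\Gamma_x^{-1}\big[\zeta_x\cM\,(D_{K+1}+\hat\chi_{K+1}^\top\cM)\big].
\]
For one free $x$, compute $\tilde a=\hat\Gamma_x^{-1}[\zeta_x\cM]$. If $G_k=\{x\}$, set $\tilde u_x=e_k$.
\item On the second batch, with $\cF=\cM\otimes\tilde u_{S_r}$, compute a $K\times K$ matrix $Z_x$ for every free $x$ by
\[
\hat\Sigma_x=[\ind{x\notin S_r}\cF\cF^\top],\qquad
\vect Z_x=\hat\Sigma_x^{-1}[\xi_x\,\partial_r\cF].
\]
\item Search a fixed finite grid of matrices $g$ for one such that the eigenvalues of $Z(g)=p^{-1}\sum_{x\text{ free}}\tr(g^\top Z_x)Z_x$ are pairwise at least $1/4$ apart. Let $\hat\Pi_1,\dots,\hat\Pi_K$ be its spectral projectors, and let $\hat P$ have columns $\hat\Pi_k\tilde a$. For free $x$, output $\hat u_x=\hat P^{-1}\tilde u_x$ and $\hat v_{xk}=\tr(\hat\Pi_kZ_x)$.
\end{enumerate}
Step 1 regresses the increase in total rate caused by $x$ on the topics. Step 2 regresses the rate at which $x$ is infected on the topics and the accumulated influence. Both are carried out in an unknown basis, which Step 3 finds.

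\paragraph{Initialization.}
A frame or partition is \emph{$\epsilon$-homogeneous} if the vectors $(u_x,v_x)$ within each of its sets differ by at most $\epsilon$ in every coordinate. For a small constant $\epsilon$, we compute such a partition with a bounded number $N$ of cells (Lemma~\ref{lem:partition}). Put $\theta=1/(4K\kappa^3N)$. We run an initial round on every frame made of cells of size at least $\theta p$. A frame is \emph{accepted} if all its matrices $\hat\Gamma_x,\hat\Sigma_x$ have smallest singular value at least a constant $c_1$. The partition uses two batches of size $\lfloor n/8\rfloor$, and the initial rounds share two more.

\paragraph{Algorithm.}
Keep any accepted frame and its estimate. For $j=J,J-1,\dots,1$, run a refinement round with this frame on two fresh batches of size $\lfloor2^{-j}n/8\rfloor$. The constants and $J=O(\log n)$ are specified in the proofs.

\section{Theoretical result}\label{sec:theory}

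We first state the conditions. All proofs are in the Appendix.

\paragraph{Boundedness Condition (BC).} The entries of $B_1,B_2$ lie in $[0,\kappa]$, and $p^{-1}B_2^\top B_2\succeq I/\kappa$.

\paragraph{Core Condition (CC).} There is a node set $\cC$ with $p^{-1}\sum_{j\in\cC}u_ju_j^\top\succeq I/\kappa$.

\paragraph{Topic Condition (TC).} Let $\mathcal A$ be the event that $y^\top v_j\ge1/\kappa$ for all $j\in\cC$. For every node $x$,
\[
\E\big[\ind{\mathcal A,\ s\ne x}\,(y^\top v_x)\,mm^\top\big]\succeq I/\kappa .
\]

Since $y^\top v_x=pX^*_{sx}$, this says that the cascades able to reach both $x$ and the core have varied topics. The set $\cC$ need not be known, and both matrices may contain zeros. If all entries are bounded above and away from zero, the three conditions ask only that $B_1,B_2$ be well conditioned and that $\E[\ind{s\ne x}mm^\top]\succeq cI$. The last requirement is the topic condition of \cite{source} with any one source removed. The case $B_1=B_2$ is allowed, as are networks with only $K$ distinct kinds of node.

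\paragraph{Source Condition (SC).} With $\bar y_j=\E[y\mid s=j]$, we have $\E[\bar y_s\bar y_s^\top]\succeq I/\kappa$.

This condition is optional and serves only to reduce the starting sample size. If $s$ is uniform and independent of $m$, it follows from the other three after enlarging $\kappa$.

\paragraph{Regular frames.}
Given a frame, draw $(x_0,m)$ from $\Pi$, each $x_k$ uniformly from $G_k$, and $x_{K+1},x_{K+2}$ uniformly from all nodes, independently. Define
\[
\av h=\sum_{r=K}^{K+1}\E\big[\ind{x_0,\dots,x_{r+1}\text{ distinct}}\,\omega\,h\big].
\]
Lemma~\ref{lem:identity} says that the bracket $[Q(\partial)]$ has expectation $\av{Q(\lambda)}$. Let row $k$ of $R_0$ be the mean of $u_x$ over $G_k$, and put
\[
\Gamma_x=\av{\zeta_xmm^\top},\qquad
\Sigma_x=\av{\ind{x\notin S_r}\,mm^\top\otimes u_{S_r}u_{S_r}^\top}.
\]
The frame is \emph{$c$-regular} if $R_0$ and all $\Gamma_x,\Sigma_x$ with $x$ free have smallest singular value at least $c$. For $t\ge\log p$, the statistical error of a round is $\nu=\sqrt{pt/(n'\gamma)}$. The next three lemmas assume (BC), (CC) and (TC).

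\begin{lemma}\label{lem:round}
For every $c>0$ there is $C_1=C_1(c,K,\kappa)\ge1$ with the following property. Let the frame be $\epsilon$-homogeneous and $c$-regular, with $p\ge1/\epsilon$ and $\epsilon+\nu\le1/C_1$. Each statement below holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] An initial round has error at most $C_1(\epsilon+\nu)$ on the free nodes.
\item[(b)] If all $|G_k|\ge1/\epsilon$, a refinement round started from a fixed estimate with error $e\le1/C_1$ has error at most $C_1(\epsilon e+e^2+\nu)$.
\end{enumerate}
\end{lemma}

In part (b) the coarseness $\epsilon$ of the frame multiplies the current error. It therefore leaves no bias in the limit.

\begin{lemma}\label{lem:frame}
There are constants $c_1,c_2,\epsilon_0>0$ with the following property. Let $1/p\le\epsilon\le\epsilon_0$, and let the candidate frames be either
\begin{enumerate}
\item[(i)] all frames made of cells of size at least $\theta p$ from a fixed $\epsilon$-homogeneous partition with at most $N$ cells, where $\theta p\ge4$; or
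\item[(ii)] all frames made of singletons.
\end{enumerate}
Suppose $\nu\le\epsilon_0$ for every candidate. With probability at least $1-p^Ke^{-t}$, some candidate is accepted, and every accepted candidate is $c_2$-regular and satisfies the bound of Lemma~\ref{lem:round}(a).
\end{lemma}

\begin{lemma}\label{lem:partition}
For every $\epsilon>0$ there are $N,C$, depending on $\epsilon,K,\kappa$, with the following property. Suppose $p\ge C$ and
\begin{equation}\label{eq:n}
\text{either (SC) holds and }n\ge CpL,\qquad\text{or}\qquad n\ge Cp^{K+1}L .
\end{equation}
From two batches of size $\lfloor n/8\rfloor$ one can compute a partition that, with probability at least $1-\delta/2$, is $\epsilon$-homogeneous and has at most $N$ cells.
\end{lemma}

Together these give the main result.

\begin{theorem}\label{thm:main}
There is $C=C(K,\kappa)$ such that, if (BC), (CC) and (TC) hold, $p\ge C$, and \eqref{eq:n} holds, then with probability at least $1-\delta$ the algorithm of Section~\ref{sec:est} satisfies
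\[
d(\hat B,B)\le C\sqrt{\frac{p\log(p/\delta)}{n}} .
\]
It uses only the first $K+3$ infected nodes of each cascade and their infection times.
\end{theorem}

Letting $n\to\infty$ shows that, for $p\ge C$, the law of the infection times identifies $B_1,B_2$ within the class defined by (BC), (CC) and (TC). The next theorem shows that the rate is optimal near every instance that also satisfies (SC).

\begin{theorem}\label{thm:lower}
Let $(B,\Pi)$ satisfy all four conditions, with $p\ge C$ and $n\ge Cp\log p$. There is a finite family of parameters $B'$, each differing from $B$ in one entry of $B_1$ and satisfying the conditions with $2\kappa$, such that every estimator has
\[
\max_{B'}\ \mathbb P_{B'}\Big(d(\hat B,B')\ge c\sqrt{p\log p/n}\Big)\ge\frac12 .
\]
This holds even if the estimator is given $\Pi$, $B_2$, the topic distribution of every cascade, and the infector of every infected node.
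\end{theorem}

\begin{remark}
A round costs $O(np)$ arithmetic operations. Under (SC) the initialization needs one singular value decomposition of a matrix with at most $p$ rows and columns, and a bounded number of rounds. Otherwise it needs $O(p^K)$ rounds, and $p^{K+1}\le n$. With spectral decompositions counted at cubic cost, the total is $O(n^3)$ in both cases. The constants obtained in Theorem~\ref{thm:main} grow at least exponentially with $K$.
\end{remark}

\section{Learning with many topics and unknown transmission}\label{sec:poly}

When sources are random we can make the dependence on $K$ polynomial and drop exponential transmission. Suppose the edge $j\to\ell$ has hazard $X^*_{j\ell}h(t)$ at time $t$ after the infection of $j$.

\paragraph{Hazard Condition (HC).} We have $h(t)=t^ah_0(t)\ge0$ with $a\in\{0,1\}$ known. The unknown function $h_0$ has $h_0(0)=1$, and is analytic and bounded by $\kappa$ on the complex disc $|t|\le1/\kappa$.

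This includes the exponential and Rayleigh models of \cite{jmlr} and the heavy-tailed model $h(t)=1/(1+t)$.

\paragraph{Diversity Condition (DC).} Let $q(u)$ list the monomials of degree one and two in $u\in\R^K$. Then $p^{-1}\sum_jq(u_j)q(u_j)^\top\succeq I/\kappa$.

That is, the influence vectors do not concentrate near a quadric through the origin.

\begin{theorem}\label{thm:poly}
Suppose $s$ is uniform and independent of $m$, $\E[mm^\top]\succeq I/\kappa$, and (BC), (HC) and (DC) hold. There is a randomized algorithm, polynomial in $n,p,K$, that uses the first three infections of each cascade, counting the source, and for $n\ge3$ satisfies
\[
d(\hat B,B)\le(K\kappa\log n)^{C_0}\Big(\sqrt{p/n}+1/p\Big)
\]
with probability at least $0.9$. Here $C_0$ is an absolute constant.
\end{theorem}

For $n\le p^3$, this is the rate of Theorem~\ref{thm:main} up to a factor polynomial in $K,\kappa$ and $\log n$.

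\section{Conclusion}

Influence and receptivity can be learned from short unlabeled cascades at the same rate in $n$ and $p$ as from labeled transmission trees. The algorithms were designed to establish this, and we have not tested them on data. Two questions remain open. One is whether polynomial dependence on $K$ is possible under the conditions of Theorem~\ref{thm:main}. The other is whether $O(p\log p)$ cascades suffice for an efficient algorithm without (SC).

\appendix
\section{Technical proofs}

We use four standard facts, in which all constants are absolute.

\emph{Bernstein's inequality} \cite{tropp}. Let $Y_i$ be independent $d_1\times d_2$ matrices with $\|Y_i\|\le b$, and suppose $\|\sum\E Y_iY_i^\top\|$ and $\|\sum\E Y_i^\top Y_i\|$ are at most $v$. Then $\|\sum(Y_i-\E Y_i)\|\le C(\sqrt{vt}+bt)$ with probability at least $1-(d_1+d_2)e^{-t}$.

\emph{Wedin's theorem} \cite{stewart}. Let $Y^*$ have rank $k$ and $\|Y-Y^*\|\le\eta\le\sigma_k(Y^*)/2$. The matrices of top $k$ left singular vectors of $Y$ and $Y^*$ agree, up to an orthogonal factor, within $C\sqrt k\,\eta/\sigma_k(Y^*)$ in Frobenius norm. The same holds on the right.

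\emph{Eigenvalue perturbation} \cite{stewart}. Let $Z,P,\mu$ be real, $\|Z-P\diag(\mu)P^{-1}\|\le\eta$ and $b=\|P\|\|P^{-1}\|$. Each eigenvalue of $Z$ is within $b\eta$ of some $\mu_k$. If the $\mu_k$ are pairwise at least $\Delta\ge4b\eta$ apart, there is exactly one such eigenvalue for each $k$. It is real, and its spectral projector is within $4b^2\eta/\Delta$ of $Pe_ke_k^\top P^{-1}$. The last bound follows by integrating the resolvent over a circle of radius $\Delta/2$.

\emph{Fano's inequality} \cite{tsybakov}. If $M\ge16$ laws have average Kullback--Leibler divergence at most $\frac14\log M$ from a common law, every test among them has average error at least $1/2$.

\subsection{Proof of Lemma \ref{lem:identity}.}

Given $(s,m)$, the joint density of $\sigma$ and $\tau_0,\dots,\tau_r$ is
\[
\prod_{q=0}^rp^{-1}m^\top(u_{S_q}\odot v_{x_{q+1}})\,e^{-\lambda_q\tau_q}.
\]
The function $\varphi$ is twice continuously differentiable and compactly supported, with $\varphi(0)=\varphi'(0)=0$. Hence $\int_0^\infty\varphi^{(j)}(t)e^{-\lambda t}dt=\lambda^j\int_0^\infty\varphi(t)e^{-\lambda t}dt$ for $j\le2$. Apply this in each coordinate to each monomial of $Q$. \qed

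\subsection{Proof of Lemma \ref{lem:round}.}

Constants may depend on $c$. Put $\eta=\epsilon+\nu$ in case (a) and $\eta=\epsilon e+e^2+\nu$ in case (b). Taking $C_1$ large makes $\epsilon,e,\eta$ as small as needed. In case (b), relabel the true topics to match the input.

\paragraph{The distortion of the labels.}
Substituting $\lambda_q$ for $\partial_q$ turns $\cM$ into $Tm$, where $T=\hat W^{-1}W$. We claim that, uniformly over records that fit,
\begin{equation}\label{eq:T}
T=R+F+O(\eta).
\end{equation}
Here $R$ is a fixed matrix with $\|R\|,\|R^{-1}\|=O(1)$. The matrix $F$ depends only on $x_1,\dots,x_K$ and has mean zero when these are uniform on $G_1\times\dots\times G_K$.

In case (a), $T=W=R_0+O(\epsilon)$, so take $R=R_0$ and $F=0$. In case (b), let $E$ have rows $\hat u_{x_k}-u_{x_k}$, and let $\bar E$ be its uniform mean. Then $\hat W-W=E+O(e/p)$ and $\hat W=R_0+O(\epsilon+e)$. Thus $\hat W^{-1}=O(1)$ and
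\[
T=I-\hat W^{-1}(\hat W-W)=I-R_0^{-1}E+O(\epsilon e+e^2).
\]
Take $R=I-R_0^{-1}\bar E$ and $F=-R_0^{-1}(E-\bar E)=O(e)$. This proves \eqref{eq:T}. Put $P=R^{-\top}$.

\paragraph{The term $F$ averages out.}
In case (b), let $\iota$ be $\zeta_x$ or $\ind{x\notin S_r}$. Let $h$ be a polynomial in $(m,u_{S_r})$ with bounded degree and coefficients. Then
\begin{equation}\label{eq:avg}
\av{\iota\,h\,F}=O(\epsilon e).
\end{equation}
To see this, fix $r$, $m$ and the nodes outside positions $1,\dots,K$. Call $(x_1,\dots,x_K)$ exceptional if it contains $x$ or one of the at most three fixed nodes. This has probability at most $4K\epsilon$. The product of $\iota$ and the distinctness indicator vanishes on exceptional tuples. On all other tuples it equals a single value $\iota_0$, whose mean over the fixed variables is at most $1$. On those tuples $\omega h$ is within $O(\epsilon)$ of a bounded constant, because it is Lipschitz in the vectors $(u_{x_k},v_{x_k})$ and the frame is homogeneous. Since $F=O(e)$ has mean zero, the average over tuples is $O(\iota_0\epsilon e)$. This gives \eqref{eq:avg}.

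Also $\av\iota=O(1)$, so terms quadratic in $F$ contribute $O(e^2)$. In both cases we may therefore replace $T$ by $R$ in the averages below at a cost of $O(\eta)$.

\paragraph{Sampling error.}
A given sequence $(x_1,\dots,x_{r+1})$ occurs by time $1$ with probability $O(p^{-(r+1)})$. So a record fits with probability $O(\gamma)$, and fits with $\zeta_x\ne0$ or $\xi_x\ne0$ with probability $O(\gamma/p)$. Apart from these two factors, all coefficients in the brackets are bounded. For Step 2 this follows from \eqref{eq:step1} below, after conditioning on the first batch. Before division by $n'\gamma$, one cascade therefore contributes a term of size $O(p)$ and second moment $O(p\gamma)$. By Bernstein's inequality and a union bound over $O(p)$ entries, all brackets are within $O(\nu)$ of their expectations with probability at least $1-e^{-t}$.

\paragraph{Step 1.}
When $x_{K+1}=x$, substitution turns $D_{K+1}+\hat\chi_{K+1}^\top\cM$ into
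\[
m^\top u_x-\chi_{K+1}^\top m+\hat\chi_{K+1}^\top Tm=m^\top u_x+O(\eta).
\]
Indeed, the remainder is $O(1/p)$ in case (a) and $O(e/p)$ in case (b). Using $m^\top\one=1$, the three brackets of Step 1 equal
\begin{equation}\label{eq:gram1}
R\Gamma_xR^\top+O(\eta),\qquad R\Gamma_xu_x+O(\eta),\qquad R\Gamma_x\one+O(\eta).
\end{equation}
By regularity,
\begin{equation}\label{eq:step1}
\tilde u_x=Pu_x+O(\eta),\qquad\tilde a=P\one+O(\eta).
\end{equation}
A node with $G_k=\{x\}$ occurs only in case (a), and then $Pu_x=e_k$ exactly.

\paragraph{Step 2.}
The weight $\omega$ depends on $x_{r+1}$ only through the factor $m^\top(u_{S_r}\odot v_{x_{r+1}})$. Summing this factor over $x_{r+1}\notin S_r$ gives $p\lambda_r$. Hence, for any $h$ not depending on $x_{r+1}$,
\[
\av{\xi_x\lambda_rh}=\av{\ind{x\notin S_r}\,m^\top\diag(v_x)u_{S_r}\;h}.
\]
Apply this with $h=Tm\otimes\tilde u_{S_r}$, and put $U=R\otimes P$. By \eqref{eq:T}, \eqref{eq:avg} and \eqref{eq:step1}, the two brackets of Step 2 equal
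\begin{equation}\label{eq:gram2}
U\Sigma_xU^\top+O(\eta),\qquad U\Sigma_x\vect\diag(v_x)+O(\eta).
\end{equation}
Since $U^{-\top}=P\otimes R$ and $R^\top=P^{-1}$, we obtain $Z_x=P\diag(v_x)P^{-1}+O(\eta)$.

\paragraph{Step 3.}
Let $V=p^{-1}\sum_{x\text{ free}}v_xv_x^\top\succeq I/(2\kappa)$ and $b_k(g)=\tr(g^\top Pe_ke_k^\top P^{-1})$. For bounded $g$,
\[
Z(g)=P\diag\big(Vb(g)\big)P^{-1}+O(\eta).
\]
The choice $g=P^{-\top}\diag(b)P^\top$ gives $b(g)=b$. So some $g$ of norm $O(1)$ has $Vb(g)=(1,\dots,K)^\top$. A sufficiently fine grid in a sufficiently large ball, both depending only on $c,K,\kappa$, thus contains a point that passes the search.

For any point that passes, eigenvalue perturbation shows that the entries of $Vb(g)$ are at least $1/5$ apart. Up to relabeling, it then gives $\hat\Pi_k=Pe_ke_k^\top P^{-1}+O(\eta)$. Hence $\hat\Pi_k\tilde a=Pe_k+O(\eta)$, that is, $\hat P=P+O(\eta)$. It follows that $\hat u_x=u_x+O(\eta)$ and $\hat v_x=v_x+O(\eta)$. \qed

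\subsection{Proof of Lemma \ref{lem:frame}.}

\paragraph{A regular candidate exists.}
In case (i), remove from $\cC$ all nodes in cells smaller than $\theta p$. There are at most $p/(4K\kappa^3)$ of them. In case (ii), remove the at most $\sqrt p$ nodes with $\mathbb P(s=j)>p^{-1/2}$. Since $\|u_j\|^2\le K\kappa^2$ and $p\ge1/\epsilon_0$ is large, the remaining nodes satisfy $p^{-1}\sum u_ju_j^\top\succeq I/(2\kappa)$.

Among them we can therefore choose $g_1,\dots,g_K$ successively so that each $u_{g_k}$ is at distance at least $(2\kappa)^{-1/2}$ from the span of its predecessors. The matrix with these rows has bounded norm and absolute determinant at least $(2\kappa)^{-K/2}$. Let $G_k$ be the cell of $g_k$ in case (i), and $\{g_k\}$ in case (ii). For small $\epsilon_0$ these sets are distinct and $\sigma_{\min}(R_0)\ge c$.

Fix a free $x$ and restrict to the event $\{\mathcal A,s\ne x\}$. In case (ii), also require $s\notin\{g_1,\dots,g_K\}$, which changes the matrix in (TC) by $O(p^{-1/2})$. With conditional probability at least $2^{-K}$, the nodes $x_1,\dots,x_K$ avoid $s$ and $x$. We use three further observations:
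\begin{itemize}
\item $m^\top(u_{S_q}\odot v_j)\ge y^\top v_j$ for every $j$, and $y^\top v_j\ge1/(2\kappa)$ on $\cC\cup G_1\cup\dots\cup G_K$;
\item the integrals in $\omega$ are bounded below, because $\lambda_q=O(1)$;
\item $|\cC|\ge p/\kappa^3$, by (CC).
\end{itemize}
Restricting $x_{K+2}$ to $\cC$ and applying (TC) now gives $\Gamma_x\succeq cI$.

For $\Sigma_x$, restrict all nodes after $x_K$ to $\cC\setminus\{x\}$, so that $\omega\ge c$. Put $w=u_{S_K}$ and $\cC'=\cC\setminus(S_K\cup\{x\})$. Given $m,x_0,\dots,x_K$, the terms $r=K$ and $r=K+1$ together contribute at least
\[
c\,mm^\top\otimes\Big(ww^\top+p^{-1}\sum_{j\in\cC'}(w+u_j)(w+u_j)^\top\Big).
\]
Because $u_ju_j^\top\preceq2ww^\top+2(w+u_j)(w+u_j)^\top$, the second factor is at least $I/(4\kappa)$. Condition (TC) and $y^\top v_x\le\kappa^2$ give $\Sigma_x\succeq cI$. Thus some candidate is $c_0$-regular, with $c_0$ depending only on $K,\kappa$.

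\paragraph{The test.}
Take a union bound for the sampling errors over the at most $p^K$ candidates. By \eqref{eq:gram1} and \eqref{eq:gram2}, a $c_0$-regular candidate is accepted if first $c_1$ and then $\epsilon_0$ are small enough.

Conversely, in an initial round the relation $\hat\Gamma_x=R_0\Gamma_xR_0^\top+O(\epsilon+\nu)$ does not use regularity, and $R_0,\Gamma_x,\Sigma_x$ are always bounded. Acceptance therefore bounds $\sigma_{\min}(R_0)$ and $\sigma_{\min}(\Gamma_x)$ below by a constant. These are the only lower bounds used to derive \eqref{eq:step1} and \eqref{eq:gram2}. The test on $\hat\Sigma_x$ then bounds $\sigma_{\min}(\Sigma_x)$ below as well. This defines $c_2$. Finally, decrease $\epsilon_0$ so that Lemma~\ref{lem:round}(a) applies with $c=c_2$. \qed

\subsection{Proof of Lemma \ref{lem:partition}.}

\paragraph{The case $n\ge Cp^{K+1}L$.}
Frames of singletons are $(1/p)$-homogeneous and have $\gamma=p^{-K}$. By Lemma~\ref{lem:frame}(ii) with $t=(K+3)L$, an accepted frame estimates all but $K$ nodes within $\epsilon/4$. Group these estimates by a grid of mesh $\epsilon/2$, and make the other $K$ nodes singletons.

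\paragraph{A spectral step.}
For the other case we need a lemma that is also used for Theorem~\ref{thm:poly}. Let $b\ge1$. Call a function $\psi$ supported in $[0,1/2]$ a \emph{$(b,\beta)$-weight} if $|\psi|\le b$ and, for all $m$ and distinct $s,x,\ell$,
\begin{align*}
&\mathbb P(x_1=x,\ \psi(\tau_0)\ne0\mid s,m)\le b/p,\\
&\big|p\,\E[\psi(\tau_0)\ind{x_1=x}\mid s,m]-y^\top v_x\big|\le\beta,\\
&\big|p^2\,\E[\psi(\tau_0)\psi(\tau_1)\ind{x_1=x,x_2=\ell}\mid s,m]-(y^\top v_x)(y+m\odot u_x)^\top v_\ell\big|\le\beta .
\end{align*}
Write $\hat\E$ for the average over a batch.

\begin{lemma}\label{lem:spectral}
Assume (BC) and (SC), and let $\psi$ be a $(b,\beta)$-weight. There is $\Lambda$, a fixed power of $K\kappa$, with the following property. If $\beta+p^{-1/2}+b^2\sqrt{pL/n'}\le1/\Lambda$, a batch of size $n'$ yields vectors $z_j,f_j\in\R^K$ of norm at most $\Lambda$ such that, with probability at least $1-\delta/4$, the matrices
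\[
J_1=\sum_j\mathbb P(s=j)\,z_j\bar y_j^\top,\qquad J_2=p^{-1}\sum_\ell f_\ell v_\ell^\top
\]
have smallest singular value at least $1/\Lambda$.
\end{lemma}

\begin{proof}
Let $\pi_j$ and $\hat\pi_j$ be the true and empirical source frequencies. Bernstein's inequality and Cauchy--Schwarz bound $\sum_j|\hat\pi_j-\pi_j|$ by an absolute multiple of $\sqrt{pL/n'}$. Condition on the sources in the batch, and keep those $j$ with $\hat\pi_j\ge1/(4\kappa^3p)$. Let $A$ have rows $\sqrt{\hat\pi_j}\,\bar y_j$ for the kept $j$. Since $\|\bar y_j\|\le\kappa$, (SC) gives $A^\top A\succeq I/(2\kappa)$. Define
\[
Y_{j\ell}=\sqrt{p/\hat\pi_j}\ \hat\E\big[\psi(\tau_0)\ind{s=j,x_1=\ell}\big],\qquad Y^*=AB_2^\top/\sqrt p .
\]
Then $\sigma_K(Y^*)\ge1/(2\kappa)$ and $\|\E Y-Y^*\|\le\beta+\kappa^2p^{-1/2}$, where the second term comes from the entries $j=\ell$. The summands of $Y$ have norm at most $2\kappa^{3/2}bp/n'$, and both variance parameters are at most $b^3p/n'$. By Bernstein's inequality, $\|Y-Y^*\|$ is smaller than any prescribed inverse power of $K\kappa$ once $\Lambda$ is large enough.

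By Wedin's theorem, the matrix of top $K$ left singular vectors of $Y$ is close in the same sense, in Frobenius norm, to $AA_0$. Here $A_0=(A^\top A)^{-1/2}O$ for an orthogonal $O$. Divide its row $j$ by $\sqrt{\hat\pi_j}$ and project onto the ball of radius $\sqrt{2K\kappa^3}$ to obtain $z_j$. Set $z_j=0$ for the sources not kept. The ball contains every $A_0^\top\bar y_j$, so projection does not increase $\sum_{j\text{ kept}}\hat\pi_j\|z_j-A_0^\top\bar y_j\|^2$. By Cauchy--Schwarz and the bound on $\hat\pi-\pi$, the matrix $J_1$ is close to $A_0^\top A^\top A=O^\top(A^\top A)^{1/2}$. The latter has smallest singular value at least $(2\kappa)^{-1/2}$.

The vectors $f_\ell$ are obtained in the same way from the right singular vectors, with $1/p$ and $v_\ell$ in place of $\hat\pi_j$ and $\bar y_j$.
\end{proof}

\paragraph{The case of (SC).}
For a small constant $\alpha$, the function $\psi(t)=\alpha^{-1}\ind{0\le t\le\alpha}$ is a $(C/\alpha,C\alpha)$-weight, by the density in the proof of Lemma~\ref{lem:identity}. Apply Lemma~\ref{lem:spectral} to the first batch. Make singletons of the at most $1/\alpha$ nodes with $\hat\pi_x>\alpha$. The other nodes have $\pi_x\le2\alpha$. For each of them compute, on the second batch,
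\[
a_x=p\,\hat\E[\psi(\tau_0)\ind{x_1=x}z_s],\qquad
a'_x=p\,\hat\E[\psi(\tau_0)\psi(\tau_1)\ind{x_1=x}f_{x_2}].
\]
Put $H=\E[yy^\top]$ and $g_x=\E[(y^\top v_x)m]$. Suppose $p$ and $n/(pL)$ are large in terms of $\alpha$. By the definition of a weight and Bernstein's inequality, with probability at least $1-\delta/4$ all these nodes satisfy
\[
a_x=J_1v_x+O(\alpha),\qquad a'_x=J_2(Hv_x+g_x\odot u_x)+O(\alpha).
\]
Every entry of $g_x$ is at least $1/\kappa$, by (TC) and $m_k\ge m_k^2$.

Group the bounded vectors $(a_x,a'_x)$ by a grid of mesh $\alpha$. Within a cell, the first equation shows that $v_x$ varies by $O(\alpha)$, and hence so does $g_x$. The second then shows the same for $u_x$. Take $\alpha$ to be a small enough multiple of $\min\{\epsilon,1\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}.}

Take $c_1,c_2,\epsilon_0$ from Lemma~\ref{lem:frame}, and $C_1$ from Lemma~\ref{lem:round} with $c=c_2$. Choose $\epsilon\le\epsilon_0$ so that $e_*=2C_1\epsilon$ satisfies $C_1(\epsilon+e_*)\le1/4$. Then take $N$ from Lemma~\ref{lem:partition}. All these constants, and $\theta$, depend only on $K,\kappa$.

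Every candidate frame has $\gamma\ge\theta^K$, and for large $p$ its sets have size at least $\max\{4,1/\epsilon\}$. In particular all nodes are free. Apply Lemma~\ref{lem:partition}, and then Lemma~\ref{lem:frame}(i) with $t=(K+3)L$. For large $n/(pL)$ we have $\nu\le\epsilon$. So with probability at least $1-3\delta/4$ we obtain an $\epsilon$-homogeneous, $c_2$-regular frame and an estimate with error at most $e_*$.

In refinement round $j$, condition on the earlier batches and take $t=L+j+2$. The failure probabilities sum to at most $\delta/4$. The statistical error is at most $2^j\rho$, where $\rho=C_2\sqrt{pL/n}$ for a constant $C_2$. Let $J$ be the largest integer with $2^J\rho\le\epsilon$. By Lemma~\ref{lem:round}(b), round $j$ turns an error $e\le e_*$ into an error at most
\[
e/4+C_12^j\rho\le e_* .
\]
Since $2^{-J}\le2\rho/\epsilon$, the final error is at most
\[
4^{-J}e_*+C_1\rho\sum_{j=1}^J4^{1-j}2^j\le8C_1\rho . \tag*{\qed}
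\]

\subsection{Proof of Theorem \ref{thm:lower}.}

By (CC), at least $p/(2\kappa^3)$ nodes have $u_{j1}\ge(2\kappa)^{-1/2}$. For each such $j$, obtain $B^{(j)}$ by multiplying $u_{j1}$ by $1-\Delta$, where $\Delta=c'\sqrt{p\log p/n}\le1/2$. The matrices in (CC) and (SC) change by $O(\Delta)$, and every $y^\top v_x$ keeps at least half its value. So the conditions hold with $2\kappa$.

By (BC), distinct columns of $B_2$ differ by at least $\sqrt{2/\kappa}$ in some entry. Relabeling topics therefore does not help, and $d(B^{(j)},B^{(j')})\ge\Delta(2\kappa)^{-1/2}$ for $j\ne j'$.

Let $P_j$ and $P_0$ be the laws of one cascade under $B^{(j)}$ and $B$, including its topics and infectors. Only edges leaving $j$ change, each from a rate $a$ to a rate $a'\in[(1-\Delta)a,a]$. While such an edge leads from an infected node to an uninfected one, it contributes to the divergence at rate
\[
a'\log(a'/a)-a'+a\le(a'-a)^2/a\le\Delta^2a .
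\]
Edges with $a=0$ contribute nothing. Row sums of $X^*$ are at most $\kappa$, and the law of the infection time of $j$ does not depend on $u_j$. Hence
\[
\mathrm{KL}(P_j\|P_0)\le\kappa\Delta^2\,P_0(j\text{ is infected by time }1).
\]
The cascade size is dominated by a pure birth process with rate $\kappa$ per individual, so these probabilities sum to at most $e^\kappa$. For $n$ cascades the average divergence is at most $2\kappa^4e^\kappa n\Delta^2/p$. For small $c'$ and large $p$, this is at most $\frac14\log(p/(2\kappa^3))$. Fano's inequality and the triangle inequality for $d$ finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:poly}.}

Here $\Lambda$ denotes fixed powers of $K\kappa\log n$ that may change from line to line, and $\tilde O$ hides such factors. Put $\eta=\sqrt{p/n}+1/p$. We clip the output to $[0,\kappa]$, so the claim is trivial unless $\eta\le1/\Lambda$, which we assume. Split the sample into three batches of size $\lfloor n/3\rfloor$.

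\paragraph{A weight with small bias.}
Let $H(t)=\int_0^th$. Given $(s,m)$, the density of $(x_1,\tau_0)$ at $x_1=x$ is $X^*_{sx}h(\tau_0)\exp(-\sum_{j\ne s}X^*_{sj}H(\tau_0))$. The density of $(x_1,x_2,\tau_0,\tau_1)$ at $(x_1,x_2)=(x,\ell)$ is
\begin{multline*}
X^*_{sx}h(\tau_0)\big(X^*_{s\ell}h(\tau_0+\tau_1)+X^*_{x\ell}h(\tau_1)\big)\\
\times\exp\Big(-X^*_{sx}H(\tau_0)-\sum_{j\ne s,x}\big(X^*_{sj}H(\tau_0+\tau_1)+X^*_{xj}H(\tau_1)\big)\Big).
\end{multline*}
Put $\varrho=1/(2\kappa^2)$. For complex $|\tau_0|,|\tau_1|\le\varrho$, both exponents have modulus at most $2$. After multiplication by $p$ and $p^2$ respectively, the densities are thus analytic and bounded by $\Lambda$ there. Their Taylor coefficients of $\tau_0^a$ and $\tau_0^a\tau_1^a$ are then $y^\top v_x$ and $(y^\top v_x)(y+m\odot u_x)^\top v_\ell$.

Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,\varrho/4]$. With $D=\lceil\log_2n\rceil$, set $\psi=\sum_{j\le D}\ell_j^{(a)}(0)\ell_j$ on this interval. Then $\int\psi(t)t^jdt=\ind{j=a}$ for $j\le D$, and $|\psi|$ is at most an absolute multiple of $D^4/\varrho^2$. By Cauchy's estimates, the Taylor terms of degree above $D$ in either variable sum to at most $\Lambda4^{-D}$ on the support. Hence $\psi$ is a $(\Lambda,\Lambda/n)$-weight.

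\paragraph{Moments in an unknown basis.}
Let $\bar m=\E m$, whose entries are at least $1/\kappa$. Then $\bar y_j=\bar m\odot u_j$, and (DC) gives (SC) with $\kappa^3$. Lemma~\ref{lem:spectral} on the first batch, with $\delta=0.01$, provides $f_\ell$ and $J=J_2$ with $\|J\|,\|J^{-1}\|\le\Lambda$. Define $\Xi_{kl}=\E[m_km_l]/(\bar m_k\bar m_l)$, so that $\Xi\succeq I/\kappa$ and $\Xi\bar m=\one$. On the second batch compute
\[
a_j=p\,\hat\E[\ind{s=j}\psi(\tau_0)f_{x_1}],\qquad
Y_j=p\,\hat\E[\ind{s=j}\psi(\tau_0)\psi(\tau_1)f_{x_1}f_{x_2}^\top],
\]
and symmetrize $Y_j$. By Bernstein's inequality, with probability at least $0.99$, for all $j$,
\[
a_j=J\bar y_j+\tilde O(\eta),\qquad
Y_j=J(\Xi\odot\bar y_j\bar y_j^\top)J^\top+\mathcal L(\bar y_j)+\tilde O(\eta).
\]
Here $\mathcal L$ is a linear map of norm at most $\Lambda$, the same for all $j$, which comes from the term $m\odot u_x$.

Regress $Y_j$ on $q(a_j)$. The vector $q(J\bar y_j)$ is the image of $q(u_j)$ under a linear map whose norm and inverse norm are at most $\Lambda$. By (DC), the normalized Gram matrix of this regression is at least $I/\Lambda$. The quadratic coefficients therefore estimate, within $\tilde O(\eta)$, the operator $\cT$ on symmetric matrices defined by
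\[
\cT(JXJ^\top)=J(\Xi\odot X)J^\top .
\]
On the third batch, Bernstein's inequality gives, with probability at least $0.99$ and for all $x$,
\[
\tilde v_x:=\Big(p^{-1}\sum_ja_ja_j^\top\Big)^{-1}p\,\hat\E[\psi(\tau_0)\ind{x_1=x}a_s]=J^{-\top}v_x+\tilde O(\eta).
\]

\paragraph{Finding the basis.}
For $Z\in\R^{K\times K}$, let $\cD_ZX=ZX+XZ^\top$, and consider the linear map $\Psi(Z)=\cT\cD_Z-\cD_Z\cT$. Write $Z=JZ'J^{-1}$ and work in the coordinates in which $\cT X=\Xi\odot X$. If $Z'$ is diagonal, both operators multiply entrywise, so $\Psi(Z)=0$. In general, for $k\ne l$,
\[
\big(\Psi(Z)\,e_le_l^\top\big)_{kl}=(\Xi_{kl}-\Xi_{ll})Z'_{kl},\qquad
\big(\Psi(Z)(e_ke_l^\top+e_le_k^\top)\big)_{kk}=2(\Xi_{kk}-\Xi_{kl})Z'_{kl}.
\]
Since $\Xi_{kk}+\Xi_{ll}-2\Xi_{kl}\ge2/\kappa$, one of the two coefficients has modulus at least $1/\kappa$. So the kernel of $\Psi$ is exactly $\{J\diag(\mu)J^{-1}:\mu\in\R^K\}$, and its nonzero singular values are at least $1/\Lambda$. By Wedin's theorem, our estimate of $\cT$ gives the orthogonal projector onto this kernel within $\tilde O(\eta)$.

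Apply the estimated projector to a standard Gaussian matrix. The exact projection is $J\diag(\mu)J^{-1}$, where $\mu$ is Gaussian with covariance at least $I/\Lambda$. With probability at least $0.98$, the Gaussian matrix has norm at most $\Lambda$ and the $\mu_k$ are pairwise at least $1/\Lambda$ apart. Eigenvalue perturbation then gives the projectors $\Pi_k=Je_ke_k^\top J^{-1}$ within $\tilde O(\eta)$, up to relabeling.

By the normalization of $B_2$,
\[
\Pi_k^\top\Big(p^{-1}\sum_x\tilde v_x\Big)=J^{-\top}e_k+\tilde O(\eta).
\]
This determines $J$ within $\tilde O(\eta)$. We then obtain $\Xi=J^{-1}\cT(J\one\one^\top J^\top)J^{-\top}$ and $\bar m=\Xi^{-1}\one$ to the same accuracy. Finally,
\[
u_j=\diag(\bar m)^{-1}J^{-1}a_j+\tilde O(\eta),\qquad v_x=J^\top\tilde v_x+\tilde O(\eta).
\]
The failure probabilities sum to less than $0.1$, and every step is linear algebra in dimension polynomial in $p$ and $K$. \qed

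\end{document}
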